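# Exact Consensus Rates and Momentum Limits for Distributed Nash Equilibrium Algorithms over Large Time-Varying Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much momentum, or other linear memory, a distributed Nash equilibrium (NE) algorithm can carry on time-varying networks with doubly stochastic weights. We consider identical agents whose communication step is an arbitrary linear recursion, described by a matrix polynomial $M$ in the mixing matrix. As the number of agents grows, the worst-case consensus rate tends to $\inf_{P\succ0}\max_{\lambda\in\Lambda}\|M(\lambda)\|_P$, where $\Lambda$ is an interval for undirected networks and a disk for directed ones. Quadratic Lyapunov functions are therefore exact in this limit. The formula also holds when the topology is a ring, a torus, or a non-bipartite Ramanujan graph of growing girth, and only the positions of the agents change.

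In unconstrained, strongly monotone, Lipschitz games with small step-sizes, the NE algorithm converges geometrically if this number is below one, and diverges on some periodic network if it is above one. For heavy-ball momentum $\beta$, the critical self-weight over networks of all sizes is $\beta(3-\beta)/(1+\beta)$.

## I. Introduction

In a non-cooperative game with partial-decision information, each agent estimates the actions of the others by exchanging messages with its neighbors. Most algorithms for this setting alternate weighted averaging with a gradient step [2], [3]. Their geometric convergence is known for time-varying balanced digraphs [4], for fixed digraphs [5], and, under a coupling condition, for general time-varying digraphs [6].

Momentum is a natural way to speed up these methods [7]. Nguyen, Nguyen and Nedić [1] add a heavy-ball term to both the actions and the estimates, and establish geometric convergence over time-varying digraphs. With $m$ agents, their theorem requires weak coupling and a momentum below $1/m$. Their experiments use $m=20$ and momentum $0.5$, and they halve the iteration count. This gap raises two questions. How much memory does a time-varying network really tolerate? Is there a method of analysis that loses nothing?

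On a fixed graph, a linear protocol can be tested one eigenvalue at a time [8]. Under switching, its rate is a joint spectral radius, and comparing such a quantity with one is undecidable in general [9]. The usual substitutes are quadratic Lyapunov functions [10] and semidefinite programs [11], [12]. These give upper bounds, with two possible sources of loss. Stable switched systems need not have a quadratic Lyapunov function [13], and spectral constraints ignore that weights are nonnegative and graphs are sparse.

The closest exactness results come from robust control, where quadratic tests are lossless against arbitrary time-varying operators [14], [15]. Those operators may have memory and entries of either sign, so they are not communication networks. For networks, [16] gives order-wise lower bounds, and [17] shows that a period-two modulation of the eigenvalues can destabilize the heavy-ball method.

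**Contributions.**

1. We prove that both sources of loss vanish in large balanced networks of identical linear agents. The worst-case consensus rate tends to the best bound certified by one $d\times d$ quadratic form, where $d$ is the number of registers of an agent (Theorem 1). Reshuffling the agents on a single homogeneous topology, such as a ring, already attains the bound for the limit spectrum of that topology.
2. We show that this number, unless it equals one, decides whether the associated NE algorithm converges for small step-sizes (Theorem 2).
3. We find the exact threshold for the algorithm of [1] on balanced networks (Theorem 3). The admissible momentum does not depend on $m$ and may differ across agents. With equal step-sizes, no coupling condition is needed. With suitably scaled step-sizes, the convergence result also covers fixed and i.i.d. row-stochastic weights.

The proof of Theorem 1 converts the absence of a Lyapunov function into a nearly Gaussian configuration of states whose covariance expands in one round. A Gaussian coupling then gives a doubly stochastic matrix that nearly restores the original shape. This matrix has bounded Frobenius norm, which turns an approximate eigenvector into a true eigenvalue. Producing Gaussian configurations on graphs by filtering independent noise is a known device; see [18].

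The divergence results apply within the network class of [1]. The convergence results do not cover all of its unbalanced sequences.

Section II describes the game, and Section III the algorithms and networks. Section IV contains the analysis, Section V works out an example, and Section VI concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. For a real symmetric $P\succ0$, we set $\|x\|_P^2=x^{\mathsf H}Px$ on $\mathbb C^d$ and use the same symbol for the induced matrix norm. The identity is $\mathbb I$, and $\mathbb J=\frac1m\mathbf 1\mathbf 1^{\mathsf T}$. Stochastic matrices are always nonnegative. A doubly stochastic $W$ has $\|W\|=1$ and preserves $\mathbf 1^\perp$. Its eigenvalues on $\mathbf 1^\perp$ are called *nontrivial*. For a positive stochastic vector $\pi$ and matrices with rows $u_i,v_i$, we put $\langle\mathbf u,\mathbf v\rangle_\pi=\sum_i\pi_i\langle u_i,v_i\rangle$, with norm $\|\cdot\|_\pi$.

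## II. Problem Formulation

Agent $i\in[m]=\{1,\dots,m\}$ chooses $x_i\in\mathbb R^{n_i}$ to minimize a cost $J_i(x_i,x_{-i})$ that is differentiable in $x_i$. Let $n=\sum_in_i$, and let $F(x)=(\nabla_iJ_i(x))_{i\in[m]}$ be the game mapping.

**Assumption 1.** The mapping $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$, with $\mu>0$.

The game then has exactly one NE $x^*$, characterized by $F(x^*)=0$.

## III. Distributed Nash Equilibrium Seeking

Agent $i$ keeps an estimate $z_i^k\in\mathbb R^n$ of the joint action, and these estimates are the rows of $\mathbf z^k$. For $\mathbf y\in\mathbb R^{m\times n}$ with rows $y_i$, let row $i$ of $\mathbf F(\mathbf y)$ contain $\nabla_iJ_i(y_i)$ in block $i$ and zeros elsewhere. Given mixing matrices $W_k$, step-sizes $\alpha_i>0$ and momenta $\beta_i\in[0,1)$, the algorithm **DNE-HB** of [1] is

$$\mathbf z^{k+1}=W_k\mathbf z^k-\mathrm{Diag}(\alpha_i)\,\mathbf F(W_k\mathbf z^k)+\mathrm{Diag}(\beta_i)(\mathbf z^k-\mathbf z^{k-1}).\tag{1}$$

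More generally, let every agent hold $d$ registers in $\mathbb R^n$, stacked in $\mathbf S^k\in\mathbb R^{md\times n}$. For a real matrix polynomial $M(\lambda)=\sum_lA_l\lambda^l$, write $M(W)=\sum_lW^l\otimes A_l$. We study all methods of the form

$$\mathbf S^{k+1}=M(W_k)\mathbf S^k-\alpha(\mathbb I\otimes b)\,\mathbf F\big(N(W_k)\mathbf S^k\big),\tag{2}$$

where $M$ is $d\times d$, $N$ is a $1\times d$ polynomial, and $b\in\mathbb R^d$. This form allows any finite linear memory, several transmitted variables, and several exchanges per round.

**Assumption 2.** We have $M(1)^k\to v\phi^{\mathsf T}$, where $\phi^{\mathsf T}v=1$, $N(1)v=1$ and $\kappa:=\phi^{\mathsf T}b>0$.

Under this assumption, $\mathbf S^*=(\mathbf 1\otimes v)x^{*\mathsf T}$ is a fixed point of (2). With common parameters, (1) is the case

$$M(\lambda)=\begin{bmatrix}\lambda+\beta&-\beta\\1&0\end{bmatrix},\qquad N(\lambda)=[\lambda\ \ 0],\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\tag{3}$$

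for which $v=(1,1)^{\mathsf T}$ and $\kappa=1/(1-\beta)$.

If $W$ is doubly stochastic, then $M(W)$ preserves the disagreement space $\mathcal D=\mathbf 1^\perp\otimes\mathbb R^d$. The *worst-case consensus rate* over a set $\mathcal W$ of doubly stochastic $m\times m$ matrices is

$$R(\mathcal W)=\lim_{k\to\infty}\ \sup_{W_1,\dots,W_k\in\mathcal W}\big\|M(W_k)\cdots M(W_1)|_{\mathcal D}\big\|^{1/k}.$$

We compare it with the *quadratic bound* of a compact set $\Lambda\subset\mathbb C$,

$$\varrho(\Lambda)=\inf_{P\succ0}\ \max_{\lambda\in\Lambda}\|M(\lambda)\|_P.$$

A doubly stochastic $W$ is *of type* $\Lambda$ if one of the following holds:

- $W$ is normal, and its nontrivial eigenvalues lie in $\Lambda$;
- $\Lambda$ contains the disk $|\lambda|\le\|W-\mathbb J\|$.

We write $\mathcal O(W)$ for the set of *relabelings* $\Pi^{\mathsf T}W\Pi$, where $\Pi$ is a permutation matrix. Switching within $\mathcal O(W)$ keeps the weighted graph and moves the agents on it.

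**Definition 1.** Let $W=W^{(m)}$ be normal doubly stochastic $m\times m$ matrices, given for infinitely many $m$. The family is *homogeneous* if there is a probability measure $\nu$ on the closed unit disk, whose support $\Lambda$ is an infinite set, such that

$$\frac1m\sum_{i=1}^m\Big|[W^a(W^{\mathsf T})^l]_{ii}-\int\lambda^a\bar\lambda^l\,d\nu\Big|\to0\qquad\text{for all integers }a,l\ge0.\tag{4}$$

We call $\Lambda$ the *limit spectrum*. The family has *no outliers* if the largest distance from a nontrivial eigenvalue to $\Lambda$ tends to zero.

**Remark 1.** For a circulant matrix or a torus, the diagonal in (4) is constant, so (4) only asks that the eigenvalue distribution converge. Let $Z$ be the cyclic shift and let $0\le w<1$.

- The directed ring $w\mathbb I+(1-w)Z$ has the circle $|\lambda-w|=1-w$ as its limit spectrum.
- The undirected ring $w\mathbb I+\frac{1-w}2(Z+Z^{\mathsf T})$ has limit spectrum $[2w-1,1]$. So do tori of fixed dimension with self-weight $w$ and equal edge weights.
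- Regular graphs of fixed degree $q$ and growing girth, weighted in the same way, are homogeneous. Their limit spectrum is the interval with endpoints $w\pm2(1-w)\sqrt{q-1}/q$ [19].

Rings, tori and non-bipartite Ramanujan graphs of growing girth [20] have no outliers.

## IV. Exact Conditions for Geometric Convergence

### A. Preliminaries

We use Birkhoff's theorem, by which every doubly stochastic matrix is a convex combination of permutation matrices, and the following facts.

**Lemma 1** (Berger–Wang [21]). *If $0<r<R(\mathcal W)$, then there are $k\ge1$ and $W_1,\dots,W_k\in\mathcal W$ with $\rho(M(W_k)\cdots M(W_1)|_{\mathcal D})>r^k$.*

**Lemma 2.** *If $W$ is of type $\Lambda$, then $\|M(W)|_{\mathcal D}\|_{\mathbb I\otimes P}\le\max_{\lambda\in\Lambda}\|M(\lambda)\|_P$ for every $P\succ0$.*

*Proof.* A change of basis reduces the claim to $P=\mathbb I$. If $W$ is normal, then $M(W)|_{\mathcal D}$ is unitarily similar to the direct sum of the matrices $M(\lambda)$ over the nontrivial eigenvalues. The other case is the matrix-valued von Neumann inequality [22], which states that $\|M(T)\|\le\max_{|\lambda|\le\|T\|}\|M(\lambda)\|$. We apply it to $T=W|_{\mathbf 1^\perp}$. ∎

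The next estimate is of Carleman type; see [23]. Its useful feature is that it does not involve the dimension.

**Lemma 3.** *For every square matrix $T$ and every $r>\rho(T)$,*

$$\|(r\mathbb I-T)^{-1}\|\le\sum_{k\ge0}\frac{\|T\|_F^k}{\sqrt{k!}\,(r-\rho(T))^{k+1}}.$$

*Proof.* In a Schur basis, write $T=D+U$ with $D$ diagonal and $U$ strictly upper triangular. Put $K=(r\mathbb I-D)^{-1}U$. Then $(r\mathbb I-T)^{-1}=\sum_kK^k(r\mathbb I-D)^{-1}$ and $\|K\|_F\le\|T\|_F/(r-\rho(T))$.

Let $t_i$ be the squared norm of row $i$ of $K$. By the Cauchy–Schwarz inequality, $|(Kx)_i|^2\le t_i\sum_{j>i}|x_j|^2$. Iterating this bound gives

$$\|K^k\|^2\le\sum_{i_1<\dots<i_k}t_{i_1}\cdots t_{i_k}\le\frac{\|K\|_F^{2k}}{k!}.\qquad∎$$

When only one variable is transmitted, $\varrho$ is given by a classical fact about quadratic stability; see [24].

**Lemma 4.** *Let $M(\lambda)=A_0+\lambda pc^{\mathsf T}$ with $p,c\in\mathbb R^d$. For real $\lambda_0$ and $t>0$,*

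$$\varrho([\lambda_0-t,\lambda_0+t])=\max_{|\lambda-\lambda_0|\le t}\rho(M(\lambda)).$$

*Proof.* Suppose that $\|M(\lambda_0\pm t)\|_P\le r$, and let $\lambda=\lambda_0+te^{2\mathrm i\psi}$. Given $x\in\mathbb C^d$, multiply it by a phase so that $c^{\mathsf T}x\in e^{-\mathrm i\psi}\mathbb R$. Then

$$M(\lambda)x=M(\lambda_0+t)\,\mathrm{Re}\,x+\mathrm i\,M(\lambda_0-t)\,\mathrm{Im}\,x.$$

Hence $\|M(\lambda)\|_P\le r$ on the circle, and by convexity on the disk. This proves "$\ge$".

Conversely, let $r$ exceed the right side, and put $\tilde A=M(\lambda_0)/r$ and $\tilde p=tp/r$. Then $\rho(\tilde A+\epsilon\tilde pc^{\mathsf T})<1$ for all complex $|\epsilon|\le1$. Thus $\tilde A$ is stable and $|c^{\mathsf T}(\zeta\mathbb I-\tilde A)^{-1}\tilde p|<1$ for $|\zeta|=1$. The bounded real lemma gives $P\succ0$ with

$$\|\tilde Ax+\tilde pu\|_P^2-\|x\|_P^2\le|u|^2-|c^{\mathsf T}x|^2\qquad\text{for all }x,u.$$

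Taking $u=\epsilon c^{\mathsf T}x$ shows that $\varrho\le r$. ∎

The last lemma provides a storage function for one heavy-ball agent. The combination $z-\beta z^-$ is familiar from [25]. For $\beta\in[0,1)$, define

$$\chi(\beta)=\frac{1+\beta}{(1-\beta)^2},\qquad H_\beta(z,z^-)=\frac{\|z-\beta z^-\|^2+\beta\|z-z^-\|^2}{1-\beta}.$$

**Lemma 5.** *We have $\|z\|^2/\chi(\beta)\le H_\beta(z,z^-)\le\chi(\beta)(\|z\|^2+\|z^-\|^2)$. If $z^+=z+\beta(z-z^-)+u$, then*

$$H_\beta(z^+,z)-H_\beta(z,z^-)\le2\langle z,u\rangle+\chi(\beta)\|u\|^2.$$

*Proof.* Let $\Delta=z-z^-$. Since $(1-\beta)z=(z-\beta z^-)-\beta\Delta$, the Cauchy–Schwarz inequality gives $(1-\beta)\|z\|^2\le(1+\beta)H_\beta$. It also gives $(1-\beta)H_\beta\le(1+\beta)^2(\|z\|^2+\|z^-\|^2)$. These two relations imply the stated bounds.

In one step, $z-\beta z^-$ increases by $u$, and $\Delta$ becomes $\beta\Delta+u$. The increment of $H_\beta$ is therefore

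$$2\langle z,u\rangle+\frac{1+\beta}{1-\beta}\Big(\|u\|^2+\beta\big[2\langle\Delta,u\rangle-(1-\beta)\|\Delta\|^2\big]\Big).$$

The square bracket is at most $\|u\|^2/(1-\beta)$. ∎

### B. The Exact Consensus Rate

Fix a homogeneous family with measure $\nu$ and limit spectrum $\Lambda$. All moments $\int\lambda^a\bar\lambda^ld\nu$ are real, by (4).

A *filter* is a finite sum $C(\lambda)=\sum C_{al}\lambda^a\bar\lambda^l$ whose coefficients are real matrices with $d$ rows. We set

$$C(W)=\sum W^a(W^{\mathsf T})^l\otimes C_{al},\qquad\Sigma(C)=\int C(\lambda)C(\lambda)^{\mathsf H}d\nu.$$

The matrix $\Sigma(C)$ is real and symmetric. The product $MC$ is again a filter, and $(MC)(W)=M(W)C(W)$.

In Propositions 1–3, we fix $0<r<\varrho(\Lambda)$. We also assume that $M$ is *irreducible*, meaning that its coefficients have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$.

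**Proposition 1.** *There is a filter $C$ such that $\Sigma=\Sigma(C)$ and $\Sigma_+=\Sigma(MC)$ satisfy $\Sigma\succ0$ and $\Sigma_+\succ r^2\Sigma$.*

*Proof.* The matrices $\Sigma(MC)-r^2\Sigma(C)$ form a convex cone, because filters can be scaled and their columns concatenated. Suppose that this cone contains no positive definite matrix. Separating it from the open cone of positive definite matrices gives a real $P\succeq0$, $P\ne0$, such that

$$\int c^{\mathsf H}Gc\,d\nu\le0,\qquad G(\lambda):=M(\lambda)^{\mathsf H}PM(\lambda)-r^2P,\tag{5}$$

for every one-column filter $c$.

For two such filters, $\int c_1^{\mathsf H}Gc_2\,d\nu$ is real. The cross terms therefore cancel, and (5) holds for $c=c_1+\mathrm ic_2$ as well. By the Stone–Weierstrass theorem, (5) holds for every continuous $c:\Lambda\to\mathbb C^d$. Concentrating $c$ near a point of the support shows that $G(\lambda)\preceq0$ on $\Lambda$.

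If $Px=0$, it follows that $PM(\lambda)x=0$ for infinitely many $\lambda$, so $PA_lx=0$ for all $l$. Thus $\ker P$ is a common invariant subspace, and irreducibility gives $P\succ0$. But then $\varrho(\Lambda)\le r$, a contradiction.

Hence some filter has $\Sigma_+\succ r^2\Sigma$. Appending the columns of $\epsilon\mathbb I$, for a small $\epsilon>0$, preserves this inequality and makes $\Sigma\succ0$. ∎

**Proposition 2.** *There are vectors $s=(s_i)\in(\mathbb R^d)^m$ with the following property, where $s^+=M(W)s$. As $m\to\infty$, the empirical distributions of $(s_i)$ and $(s_i^+)$ converge to $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma_+)$ in the quadratic Wasserstein distance.*

*Proof.* Let $s=C(W)\xi$, where $\xi$ is a standard Gaussian vector. Each $s_i$ is a centered Gaussian vector with some covariance $\Sigma_i$. Since $W$ commutes with $W^{\mathsf T}$, relation (4) gives $\frac1m\sum_i\|\Sigma_i-\Sigma\|\to0$.

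Let $f$ be a Lipschitz function, or let $f=\|\cdot\|^2$. By the preceding relation, the mean of $\frac1m\sum_if(s_i)$ tends to $\int f\,d\mathcal N(0,\Sigma)$. Its variance is $O(1/m)$. This follows from the Gaussian Poincaré inequality $\mathrm{Var}\,h(\xi)\le\mathbb E\|\nabla h(\xi)\|^2$, because $\|C(W)\|$ is bounded uniformly in $m$.

Weak convergence together with convergence of second moments is equivalent to quadratic Wasserstein convergence [26, Theorem 6.9]. The empirical distribution of $(s_i)$ therefore converges in probability in this distance. The same argument applies to $s^+=(MC)(W)\xi$. For each $m$, we fix a realization for which both distances are small. ∎

**Proposition 3.** *There are doubly stochastic $m\times m$ matrices $Q$ such that*

$$\|(Q\otimes\mathbb I)s^+-rs\|=o(\sqrt m),\qquad\|Q\|_F^2\le\frac{\det\Sigma_+}{\det(\Sigma_+-r^2\Sigma)}.$$

*Proof.* Take independent $g\sim\mathcal N(0,\Sigma)$ and $\eta\sim\mathcal N(0,\Sigma_+-r^2\Sigma)$, and put $g'=rg+\eta\sim\mathcal N(0,\Sigma_+)$. Using the couplings provided by Proposition 2, draw an index $I$ from $g$ and an index $I'$ from $g'$, with independent auxiliary randomness. Each index is uniform on $[m]$, and

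$$\mathbb E\|s_I-g\|^2\to0,\qquad\mathbb E\|s^+_{I'}-g'\|^2\to0.$$

The matrix $Q_{ij}=m\Pr(I=i,I'=j)$ is doubly stochastic.

Since $\eta$ is independent of $(g,I)$, we have $\mathbb E[g'\mid I]=r\,\mathbb E[g\mid I]$. Hence

$$\sum_jQ_{ij}s_j^+-rs_i=\mathbb E\big[(s^+_{I'}-g')+r(g-s_I)\,\big|\,I=i\big].$$

Squaring, averaging over $i$ and applying Jensen's inequality proves the first claim.

For the second claim, let $p(g,g')$ be the density of the joint law of $(g,g')$ with respect to the product of its marginals. Let $\tilde{\mathbb E}$ denote expectation when $g$ and $g'$ are independent and the indices are drawn from them by the same rules. Under that law, $(I,I')$ is uniform on $[m]^2$, and $mQ_{ij}=\tilde{\mathbb E}[p\mid I=i,I'=j]$. Jensen's inequality gives

$$\|Q\|_F^2=\frac1{m^2}\sum_{i,j}(mQ_{ij})^2\le\tilde{\mathbb E}\,p^2.$$

After separate linear changes of $g$ and $g'$, the pair splits into $d$ independent standard bivariate normal pairs. Their squared correlations $c_1^2,\dots,c_d^2$ are the eigenvalues of $r^2\Sigma_+^{-1}\Sigma$, all of which are below one. By Mehler's expansion in orthonormal Hermite polynomials [27], a pair with correlation $c$ contributes the factor $\sum_{k\ge0}c^{2k}$. Thus $\tilde{\mathbb E}\,p^2=\prod_l(1-c_l^2)^{-1}$, which is the stated bound. ∎

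We can now prove the main result. For $0<\tau<1$, let $\mathcal B_m(\tau)$ be the set of doubly stochastic $m\times m$ matrices with $\|W-\mathbb J\|\le\tau$. Let $\mathcal U_m(\tau)$ consist of its symmetric members.

**Theorem 1.** *Let $M$ be any real $d\times d$ matrix polynomial.*

*(a) For every homogeneous family with limit spectrum $\Lambda$,*

$$\liminf_{m\to\infty}R\big(\mathcal O(W^{(m)})\big)\ge\varrho(\Lambda).$$

*If the family has no outliers, then the limit exists and equals $\varrho(\Lambda)$.*

*(b) For every $\tau\in(0,1)$,*

$$\begin{aligned}\lim_{m\to\infty}R(\mathcal U_m(\tau))&=\sup_mR(\mathcal U_m(\tau))=\varrho([-\tau,\tau]),\\ \lim_{m\to\infty}R(\mathcal B_m(\tau))&=\sup_mR(\mathcal B_m(\tau))=\varrho(\{|\lambda|\le\tau\}).\end{aligned}$$

*Proof.* (a) Choose a real basis in which $M$ is block upper triangular with irreducible diagonal blocks $M_j$. The rate $R$ of $M$ is at least that of each $M_j$. The bound $\varrho$ of $M$ is at most the largest bound of the $M_j$: with $P=\mathrm{Diag}(t^jP_j)$ and $t\to\infty$, the off-diagonal blocks become negligible. For the lower bound, we may therefore assume that $M$ is irreducible and that $\varrho(\Lambda)>0$.

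Fix $0<r<\varrho(\Lambda)$, take $s$ and $Q$ from Propositions 2 and 3, and let

$$T=(Q\otimes\mathbb I)M(W)|_{\mathcal D}.$$

Then $\|T\|_F\le\sqrt d\,\|Q\|_F\|M(W)\|$ is bounded uniformly in $m$.

Let $s^\circ$ be the orthogonal projection of $s$ onto $\mathcal D$. This projection commutes with $Q\otimes\mathbb I$ and with $M(W)$, so $\|Ts^\circ-rs^\circ\|=o(\sqrt m)$. On the other hand, $\|s^\circ\|^2/m\to\operatorname{tr}\Sigma>0$. If $\rho(T)\le r-\epsilon$ held along a subsequence for some $\epsilon>0$, Lemma 3 would bound $\|(r\mathbb I-T)^{-1}\|$ along it, contradicting these two estimates. Hence $\liminf_m\rho(T)\ge r$.

By Birkhoff's theorem, $T^k$ is a convex combination of products

$$(\Pi_k\otimes\mathbb I)M(W)\cdots(\Pi_1\otimes\mathbb I)M(W)|_{\mathcal D}.$$

We have $M(W)(\Pi\otimes\mathbb I)=(\Pi\otimes\mathbb I)M(\Pi^{\mathsf T}W\Pi)$, so all permutations can be moved to the left. Each product is thus an isometry times a product of $k$ matrices $M(W')$ with $W'\in\mathcal O(W)$. Consequently $R(\mathcal O(W))\ge\rho(T)$. Letting $r\uparrow\varrho(\Lambda)$ proves the lower bound.

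If there are no outliers, Lemma 2 and the continuity of $\lambda\mapsto\|M(\lambda)\|_P$ give $\limsup_mR\le\max_\Lambda\|M(\lambda)\|_P$ for every $P\succ0$.

(b) Lemma 2 gives the upper bounds for every $m$. For the lower bounds, apply (a) to the circulants

$$\tfrac\tau2(Z+Z^{\mathsf T})+(1-\tau)\mathbb J\in\mathcal U_m(\tau),\qquad\tau Z+(1-\tau)\mathbb J\in\mathcal B_m(\tau).$$

Their limit spectra are $[-\tau,\tau]$ and the circle $|\lambda|=\tau$. By the maximum principle, the circle and the disk have the same quadratic bound. ∎

**Remark 2.** A fixed network whose nontrivial eigenvalues form the set $\Lambda$ has rate $\max_\Lambda\rho(M(\lambda))=\max_\Lambda\inf_P\|M(\lambda)\|_P$. In a large homogeneous network, switching exchanges the maximum and the infimum.

For affine $M$, the value $\varrho([-\tau,\tau])$ is found by bisection on the two linear matrix inequalities $M(\pm\tau)^{\mathsf T}PM(\pm\tau)\preceq r^2P$. By contrast, $R(\mathcal U_2(\tau))$ is the joint spectral radius of the arbitrary pair $M(\pm\tau)$, which can be strictly smaller [13]. The limit in $m$ is therefore needed. Networks that change only every $h$ rounds are covered by replacing $M$ with $M^h$.

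**Remark 3.** Consider the accelerated averaging scheme $z^{k+1}=(1+\beta)W_kz^k-\beta z^{k-1}$ with its classical tuning $(1+\beta)\tau=2\sqrt\beta$. On a fixed matrix in $\mathcal U_m(\tau)$, its rate is $\sqrt\beta$. For $|\lambda|\le\tau$, its characteristic roots satisfy $|\zeta|^2\le2\sqrt\beta\,|\zeta|+\beta$, with equality for one root at $\lambda=\mathrm i\tau$. By Theorem 1 and Lemma 4, its worst-case rate over switching undirected networks of all sizes is exactly $(1+\sqrt2)\sqrt\beta$.

### C. Convergence Results

We call a method *unstable* on a sequence $\{W_k\}$ if the following holds for every $m$-player game satisfying Assumption 1. For all sufficiently small step-sizes, the iterates are unbounded from a nonempty open set of initial states.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that $\varrho(\Lambda)<1$. There is $c>0$, depending only on $M,N,b$ and $\Lambda$, with the following property. For every $m$, every sequence $\{W_k\}$ of type $\Lambda$ and every $0<\alpha\le c\mu/L^2$, the iterates of (2) satisfy*

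$$\|\mathbf S^k-\mathbf S^*\|=O\Big(\big(1-\tfrac{\kappa\alpha\mu}{4m}\big)^k\Big).$$

*(b) Suppose that $\varrho(\Lambda)>1$, where $\Lambda$ is the limit spectrum of a homogeneous family. Then, for every large $m$ in the family, (2) is unstable on a periodic sequence of relabelings of $W^{(m)}$. If instead $\Lambda$ is $[-\tau,\tau]$ or $\{|\lambda|\le\tau\}$, the same holds with a periodic sequence in $\mathcal U_m(\tau)$ or $\mathcal B_m(\tau)$, respectively.*

*Proof.* Translate the game so that $x^*=0$.

(a) Write $\mathbf S=(\mathbf 1\otimes v)x^{\mathsf T}+\mathbf D$, where $x=\frac1m\mathbf S^{\mathsf T}(\mathbf 1\otimes\phi)$. The columns of $\mathbf D$ lie in $\mathcal D\oplus(\mathbf 1\otimes\ker\phi^{\mathsf T})$. Both summands are invariant under every $M(W_k)$.

Lemma 2 gives a contracting quadratic norm on the first summand. Assumption 2 gives one on the second, since $M(1)$ is stable on $\ker\phi^{\mathsf T}$. So there is a norm $\|\mathbf D\|_*$, equivalent to $\|\mathbf D\|_F$ uniformly in $m$, that every $M(W_k)$ contracts by a fixed factor $q<1$.

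Let $\mathbf y=N(W_k)\mathbf S=\mathbf 1x^{\mathsf T}+N(W_k)\mathbf D$ and $g=(\nabla_iJ_i(y_i))_i$. Below, $K$ denotes constants depending only on $M,N,b,\Lambda$. We have

$$x^+=x-\tfrac{\kappa\alpha}mg,\qquad\|g-F(x)\|\le KL\|\mathbf D\|_*,\qquad\|\mathbf D^+\|_*\le q\|\mathbf D\|_*+K\alpha\|g\|.$$

For $0<t\le\mu/L^2$, Assumption 1 gives $\|x-tF(x)\|\le(1-t\mu/2)\|x\|$. For $\kappa\alpha\le\mu/L^2$, we obtain

$$\begin{bmatrix}\|x^+\|\\ \|\mathbf D^+\|_*\end{bmatrix}\le\begin{bmatrix}1-\frac{\kappa\alpha\mu}{2m}&\frac{K\alpha L}m\\ K\alpha L&q+K\alpha L\end{bmatrix}\begin{bmatrix}\|x\|\\ \|\mathbf D\|_*\end{bmatrix}.$$

Apply this nonnegative matrix to the positive vector $(1,\kappa\mu/(4KL))^{\mathsf T}$. The first entry is multiplied by $1-\kappa\alpha\mu/(4m)$. The second is multiplied by $q+K\alpha L+4K^2\alpha L^2/(\kappa\mu)$, which is smaller if $c$ is small enough. This proves the rate.

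(b) Theorem 1 and Lemma 1 give a periodic sequence whose linear transition matrix $\Phi$ over one period has $\rho(\Phi)>1$. Since $F$ is Lipschitz and $F(0)=0$, one period of (2) with $\alpha\le1$ maps $\mathbf S$ to $\Phi\mathbf S+O(\alpha\|\mathbf S\|)$.

Split $\mathbf S=\mathbf S'+\mathbf S''$ along the generalized eigenspaces of $\Phi$, with $\mathbf S'$ belonging to the eigenvalues of largest modulus. In suitable norms,

$$\|\Phi\mathbf S'\|\ge a'\|\mathbf S'\|,\qquad\|\Phi\mathbf S''\|\le a''\|\mathbf S''\|,\qquad a'>\max\{a'',1\}.$$

For small $\alpha$, the open cone $\|\mathbf S''\|<\|\mathbf S'\|$ is therefore invariant. On this cone, $\|\mathbf S'\|$ grows by a factor of at least $a'-O(\alpha)>1$ in each period. ∎

For DNE-HB, we have $\kappa=1/(1-\beta)$. The rate in (a) is thus consistent with the halving of the iteration count reported in [1] for $\beta=0.5$.

We next give an explicit threshold for (1). Its sufficiency part allows non-identical parameters and a wider class of networks.

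**Assumption 3.** The matrices $W_k$ are row-stochastic and possibly random. Let $\bar W_k=\mathbb E[W_k\mid W_0,\dots,W_{k-1}]$. There are a fixed positive stochastic vector $\pi$ and a constant $\gamma>0$ such that, for all $k$ and all $t\in\mathbb R^m$,

$$\pi^{\mathsf T}\bar W_k=\pi^{\mathsf T},\qquad\sum_{i,j}\pi_i[\bar W_k]_{ij}(t_i-t_j)^2\ge\gamma\sum_i\pi_i(t_i-\pi^{\mathsf T}t)^2.$$

Every sequence in $\mathcal B_m(\tau)$ qualifies, with $\pi=\mathbf 1/m$ and $\gamma=2(1-\tau)$. So do every fixed strongly connected digraph and every i.i.d. sequence with irreducible mean.

Let $\bar\alpha$, $\bar\pi$ and $\bar\chi$ be the maxima of $\alpha_i$, $\pi_i$ and $\chi(\beta_i)$. Put $\theta_i=\pi_i\alpha_i/(\bar\pi\bar\alpha)$, and define

$$w^*(\beta)=1-\frac1{\chi(\beta)}=\frac{\beta(3-\beta)}{1+\beta}.$$

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Let Assumption 3 hold, and let $(\theta_i\nabla_iJ_i)_i$ be $\tilde\mu$-strongly monotone with $\tilde\mu>0$. Suppose that the self-weights stay uniformly above $w^*(\beta_i)$, in the sense that $\chi(\beta_i)(1-[W_k]_{ii})\le1-\delta$ for all $i,k$ and some $\delta\in(0,1]$. If*

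$$\bar\alpha\le\frac{\delta\tilde\mu}{14L^2}\min\Big\{\gamma,\frac1{\bar\chi}\Big\},\tag{6}$$

*then, from any deterministic initial state, DNE-HB satisfies*

$$\mathbb E\|\mathbf z^k-\mathbf 1x^{*\mathsf T}\|_\pi^2=O\Big(\big(1+\tfrac{\bar\alpha\tilde\mu\bar\pi}{2\bar\chi}\big)^{-k/2}\Big).$$

*(b) Suppose that all agents use momentum $\beta$, and let $0<w<w^*(\beta)$. For every large $m$, DNE-HB is unstable on a periodic sequence of undirected rings with self-weight $w$.*

The monotonicity condition in (a) is automatic when $\pi_i\alpha_i$ does not depend on $i$. In particular, doubly stochastic weights with equal step-sizes give $\tilde\mu=\mu$.

*Proof.* (a) We sum storage functions over the network, as in passivity-based synchronization [28]. Take $x^*=0$ and let $V_k=\sum_i\pi_iH_{\beta_i}(z_i^k,z_i^{k-1})$. Fix $k$, drop it from the notation, and write $\mathbb E_k$ for conditional expectation given the past. Set

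$$\mathbf y=W\mathbf z,\qquad\mathbf g=\mathrm{Diag}(\alpha_i/\bar\alpha)\mathbf F(\mathbf y),\qquad q_i=\sum_jW_{ij}\|z_j-z_i\|^2.$$

Lemma 5 applies to agent $i$ with $u_i=y_i-z_i-\bar\alpha g_i$. Row-stochasticity gives

$$2\langle z_i,y_i-z_i\rangle=\sum_jW_{ij}\|z_j\|^2-\|z_i\|^2-q_i,\qquad\|y_i-z_i\|^2\le(1-W_{ii})q_i.$$

By Young's inequality with parameter $\delta/2$,

$$\chi(\beta_i)\|u_i\|^2\le\Big(1-\frac\delta2\Big)q_i+\frac{3\bar\chi\bar\alpha^2}\delta\|g_i\|^2.$$

Let $\hat z=\sum_i\pi_iz_i$ and $\hat{\mathbf z}=\mathbf 1\hat z^{\mathsf T}$. Put $e=\|\mathbf z-\hat{\mathbf z}\|_\pi$ and $X=\sqrt{\bar\pi}\,\|\hat z\|$. Summing with weights $\pi_i$ and using Assumption 3, we get

$$\mathbb E_kV_{k+1}-V_k\le-\frac{\delta\gamma}2e^2-2\bar\alpha\,\mathbb E_k\langle\mathbf z,\mathbf g\rangle_\pi+\frac{3\bar\chi\bar\alpha^2}\delta\,\mathbb E_k\|\mathbf g\|_\pi^2.\tag{7}$$

Let $\hat{\mathbf g}=\mathrm{Diag}(\alpha_i/\bar\alpha)\mathbf F(\hat{\mathbf z})$. Jensen's inequality and $\pi^{\mathsf T}\bar W_k=\pi^{\mathsf T}$ give $\mathbb E_k\|\mathbf y-\hat{\mathbf z}\|_\pi^2\le e^2$. The assumptions on the game therefore yield

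$$\langle\hat{\mathbf z},\hat{\mathbf g}\rangle_\pi\ge\tilde\mu X^2,\qquad\|\hat{\mathbf g}\|_\pi\le LX,\qquad\mathbb E_k\|\mathbf g-\hat{\mathbf g}\|_\pi^2\le L^2e^2.$$

Row $i$ of $\mathbf g-\hat{\mathbf g}$ is supported on block $i$, so $|\langle\hat{\mathbf z},\mathbf g-\hat{\mathbf g}\rangle_\pi|\le X\|\mathbf g-\hat{\mathbf g}\|_\pi$. Using $\tilde\mu\le L$, we conclude that

$$\mathbb E_k\langle\mathbf z,\mathbf g\rangle_\pi\ge\tilde\mu X^2-2LXe-Le^2\ge\frac{\tilde\mu}2X^2-\frac{3L^2}{\tilde\mu}e^2,\qquad\mathbb E_k\|\mathbf g\|_\pi^2\le2L^2(X^2+e^2).$$

By (6), the last term of (7) is at most $\frac12\bar\alpha\tilde\mu(X^2+e^2)$. Also by (6), $\delta\gamma/2\ge6\bar\alpha L^2/\tilde\mu+\bar\alpha\tilde\mu$. Hence

$$\mathbb E_kV_{k+1}-V_k\le-\tfrac12\bar\alpha\tilde\mu(X^2+e^2)\le-\tfrac12\bar\alpha\tilde\mu\bar\pi\|\mathbf z^k\|_\pi^2.$$

Add this inequality at times $k$ and $k+1$, and take expectations. The upper bound of Lemma 5 and the inequality $\mathbb EV_{k+1}\ge\mathbb EV_{k+2}$ give

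$$\Big(1+\frac{\bar\alpha\tilde\mu\bar\pi}{2\bar\chi}\Big)\mathbb EV_{k+2}\le\mathbb EV_k.$$

The lower bound of Lemma 5 completes the proof of (a).

(b) For $M$ as in (3), a number $\zeta\ne0$ is an eigenvalue of $M(\lambda)$ exactly when $\lambda=\lambda(\zeta):=\zeta-\beta+\beta/\zeta$. As $\omega\to0$,

$$|\lambda(e^{\mathrm i\omega})-w|^2=(1-w)^2+\big[(1-\beta)^2-(1+\beta)(1-w)\big]\omega^2+O(\omega^4).$$

The square bracket is negative because $w<w^*(\beta)$. By continuity, some $\zeta$ with $|\zeta|>1$ satisfies $|\lambda(\zeta)-w|<1-w$. Lemma 4 then gives $\varrho([2w-1,1])>1$.

Now apply Theorem 2(b) to the undirected rings of Remark 1. Its proof uses only the size of the gradient term, so the step-sizes need not be equal. ∎

**Remark 4.** Solved for the momentum, the threshold is $\beta^*(w)=\frac12\big(3-w-\sqrt{(1-w)(9-w)}\big)$. It is about $0.131$ for $w=1/3$ and $0.219$ for $w=1/2$. For $\beta=0.5$, the critical self-weight is $5/6$.

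## V. Numerical Results

Theorem 1 is asymptotic, but the instability already appears at the values $m=20$ and $\beta=1/2$ used in [1]. The following example is computed by hand. Label the agents by $j\in\mathbb Z_{20}$, and let

$$[W_kz]_j=\tfrac13\big(z_j+z_{-5k-j}+z_{1-5k-j}\big).$$

This sequence has period four. Each $W_k$ is a relabeling of the same undirected path with edge weights $1/3$, so the network assumptions of [1] hold. The nontrivial eigenvalues are $\frac13+\frac23\cos(\pi l/20)$ for $l=1,\dots,19$. We compare three ways of running the communication part of (1) on this path.

*Fixed labels.* The nontrivial eigenvalues lie in $(-1,1)$, so the roots of $\zeta^2-(\lambda+\frac12)\zeta+\frac12$ lie inside the unit circle. The disagreement decays.

*Independent uniformly random labels.* On $\mathbf 1^\perp$, averaging over relabelings turns $W+\frac12\mathbb I$ into $\frac56\mathbb I$, and its square into $\frac{619}{684}\mathbb I$. Let $e$ be the disagreement and $e^-$ its previous value. The positive definite form

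$$\|e\|^2-\tfrac59\langle e,e^-\rangle+\tfrac13\|e^-\|^2$$

decreases in expectation by at least $\frac15\|e\|^2+\frac1{12}\|e^-\|^2$ per round. The disagreement decays in mean square.

*The periodic labels above.* Let $\omega=e^{2\pi\mathrm i/20}$ and $\zeta=re^{\mathrm i\pi/4}$. Since $\mathrm i\bar\zeta=\zeta$, the sequence $z_j^k=\mathrm{Re}(a\zeta^k\omega^j)$ solves the recursion whenever

$$\Big(\zeta-\frac56+\frac1{2\zeta}\Big)a=\frac{1+\bar\omega}3\,\bar a.$$

A solution $a\ne0$ exists when $|\zeta-\frac56+\frac1{2\zeta}|=\frac23\cos\frac\pi{20}\approx0.6585$. The left side is about $0.6558$ at $r=1.22$ and $0.6663$ at $r=1.23$. Hence there is a solution whose disagreement grows at a geometric rate above $1.22$. By the argument of Theorem 2(b), DNE-HB is unstable on this network.

Tests on fixed or randomly drawn graphs can therefore miss a strong instability.

## VI. Conclusions and Future Work

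For identical linear agents on large time-varying balanced networks, the best common quadratic bound is the exact worst-case consensus rate. Moving the agents on one homogeneous graph attains the bound for the limit spectrum of that graph. Away from the value one, this rate decides the small-step convergence of the associated NE algorithms, and it leads to the threshold $w^*(\beta)$ for the heavy-ball method. Two questions remain open here: how fast the rate approaches its limit as $m$ grows, and what the exact rate is when the game is included at a given step-size.
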